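# Convexity in Place of Compactness: Posterior Consistency under Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Posterior consistency is studied for arbitrary log-concave priors on a separable Banach space. For dominated i.i.d. models whose densities have uniform local upper envelopes, Kullback–Leibler support implies Hellinger consistency, with no assumption of compactness, tightness or entropy. If the small-ball exponent of the prior is polynomially bounded, it determines a sieve, as in the Gaussian case. Prior mass then gives the contraction rate in every model whose Hellinger distance is Lipschitz in the parameter. Neither result requires a concave log-likelihood. When the log-likelihood is concave, the mass of slightly contracted Kullback–Leibler neighborhoods bounds the posterior risk, even for dependent data. A counterexample shows that the contraction cannot be omitted.

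*Keywords:* CONSISTENCY; CONTRACTION RATES; LOG-CONCAVE MEASURES; ONE-SIDED BRACKETING; SIEVES; SMALL BALLS.

## 1. INTRODUCTION

Most proofs of posterior consistency have a local part and a global part. The local part shows that the likelihood is small on a small set of wrong parameter values. The global part assembles these sets, and in infinite dimension there are usually too many of them.

Salinetti (2003) separated the two parts. Upper semicontinuity and local dominance give a one-sided law of large numbers, which eliminates every compact set of wrong values. What remains is tightness of the posteriors, and she observed that convexity supplies it on locally compact spaces. In the discussion, Ghosal and van der Vaart objected that tightness can be almost as hard as consistency, and that the method does not seem to pass from one compact set to a growing sieve. Ghosh added that integrals of the likelihood behave better than its maxima. Her reply proposed to look for tail conditions based on the prior.

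Some condition is needed. The Kullback–Leibler condition of Schwartz (1965) does not imply Hellinger consistency (Barron *et al.*, 1999). The general theory therefore asks for a sieve of controlled entropy (Ghosal *et al.*, 2000) or for a partition with summable powers of the prior masses (Walker, 2004; Zhang, 2006). These requirements disappear if the likelihood is raised to a power below one (Walker and Hjort, 2001; Bhattacharya *et al.*, 2019), but the result is no longer the posterior.

For Gaussian priors, van der Vaart and van Zanten (2008) showed that small-ball probabilities produce the sieve, building on Kuelbs and Li (1993). Agapiou *et al.* (2021) extended this to products of $p$-exponential laws, with an additional term in the entropy bound. These proofs use a shift formula and a sharp concentration inequality, both tied to the Gaussian or product structure.

We show that log-concavity of the prior is enough to carry out the global part. The coordinates of the parameter may be dependent, and the prior may be asymmetric or confined to a convex set. There are three groups of results.

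First, if every ball of a fixed radius has a good upper envelope, a log-concave prior combines the balls as if they were finitely many. Uniform versions of Salinetti's local conditions thus give consistency on the whole space (Theorem 4.1). For Lipschitz criteria with uniform exponential moments they give the exact exponential rate of every Borel set of positive prior mass, with no assumption that the model is correct (Theorem 4.2).

Second, the mass of a typical ball is controlled by the masses of the heaviest balls of smaller radii (Theorem 3.3). Consequently, if the prior charges one compact set of polynomial entropy, it has sieves whose complements are exponentially small and whose entropy is of the order required by the general theory. This extends the Gaussian theory of rates to all log-concave priors with a polynomially bounded small-ball exponent (Theorem 4.3 and Corollary 4.4).

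Third, for concave log-likelihoods no continuity and no local compactness are needed, provided the prior charges Kullback–Leibler neighborhoods contracted by a fixed factor (Theorem 5.1). Ordinary Kullback–Leibler support is not sufficient, even though prior and posterior are both log-concave (Theorem 5.2).

Section 2 fixes the setting and Section 3 proves the two inequalities for log-concave measures. General models are treated in Section 4 and concave ones in Section 5. Section 6 states what remains open.

## 2. PROBLEM SETTING

Let $V$ be a separable Banach space, with closed balls $B(y,\delta)$. The parameter space $\Theta$ is a Borel subset of $V$, and the prior $\Pi$ is a Borel probability measure on $V$ with $\Pi(\Theta)=1$. Throughout the paper $\Pi$ is *log-concave*: for Borel sets $A,B,C$ and $0<s<1$,
$$sA+(1-s)B\subset C\quad\Longrightarrow\quad \Pi(C)\ge \Pi(A)^s\,\Pi(B)^{1-s}.$$
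By Borell (1974), this holds if and only if every finite dimensional continuous linear image of $\Pi$ has a log-concave density on its affine hull. The class contains Gaussian measures and convergent random series with independent Laplace or uniform coefficients. It is closed under products, continuous affine maps, weak limits and conditioning on convex sets.

The *small-ball exponent* is
$$\varphi(\delta)=-\log\sup_{c\in V}\Pi(B(c,\delta)).$$
By separability it is finite for every $\delta>0$.

The observations take values in a measurable space $E$. The model consists of probability densities $f(x,\theta)$ with respect to a $\sigma$-finite measure $\lambda$, finite and jointly measurable. Unless stated otherwise, $X_1,X_2,\dots$ are i.i.d. with density $f_0=f(\cdot,\theta_0)$ and law $P_0$, and $\mathbb E$ denotes expectation under this law. Put
$$L_n(\theta)=\prod_{i=1}^n\frac{f(X_i,\theta)}{f_0(X_i)},\qquad Z_n=\int L_n\,d\Pi,\qquad \Pi_n(A)=\frac1{Z_n}\int_A L_n\,d\Pi,$$
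with $L_n=0$ outside $\Theta$. The Hellinger distance is given by $d^2(f,g)=\int(\sqrt f-\sqrt g)^2d\lambda$, and we use the same symbol for parameters. Let $K(\theta)=\int\log(f_0/f(\cdot,\theta))\,dP_0$, with $K=\infty$ outside $\Theta$.

The posterior is *consistent* at $\theta_0$ if $\Pi_n\{d(\theta,\theta_0)>\epsilon\}\to0$ a.s. for every $\epsilon>0$. The Kullback–Leibler support condition is
$$\text{(A)}\qquad \Pi\{K<\gamma\}>0\quad\text{for every }\gamma>0 .$$
Its quantitative form is
$$R_n=-\log\int e^{-nK}d\Pi\ \le\ \inf_{\gamma>0}\big[n\gamma-\log\Pi\{K\le\gamma\}\big].$$

The denominator is handled in the usual way. If $\sigma$ is a probability measure of finite relative entropy with respect to $\Pi$, Jensen's inequality gives, for $\sigma$-integrable $g$,
$$\log\int e^{g}\,d\Pi\ \ge\ \int g\,d\sigma-\int\log\frac{d\sigma}{d\Pi}\,d\sigma. \tag{1}$$
Take $g=\log L_n$. The choice $\sigma\propto e^{-nK}\Pi$ gives the first inequality below. The choice $\sigma=\Pi(\cdot\mid K<\gamma)$ and the strong law give the second:
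$$\mathbb E\log Z_n\ge-R_n;\qquad\text{under (A),}\quad\liminf_n\frac1n\log Z_n\ge0\ \text{ a.s.} \tag{2}$$
In particular the posterior is a.s. well defined when $R_n<\infty$.

## 3. LOG-CONCAVITY, LOCAL SUPREMA AND SMALL BALLS

The only geometric fact needed is the Prékopa–Leindler inequality (Prékopa, 1973; Borell, 1974).

**Proposition 3.1.** *Let $0<s<1$ and let $F,G,W$ be nonnegative Borel functions on $V$ such that $W(s\theta+(1-s)\theta')\ge F(\theta)^sG(\theta')^{1-s}$ for all $\theta,\theta'$. Then*
$$\int W\,d\Pi\ge\Big(\int F\,d\Pi\Big)^s\Big(\int G\,d\Pi\Big)^{1-s}.$$

This is a statement about hypographs. It follows by applying the definition of log-concavity to the product of $\Pi$ with $e^{u-T}du$ on $(-\infty,T]$, and to the hypographs of $\log F,\log G,\log W$, and letting $T\to\infty$.

Our first inequality passes from balls to the whole space. Its mechanism, a gain of integrability paid for by a local supremum, is familiar from the hypercontractive estimates of Bobkov *et al.* (2001).

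**Theorem 3.2.** *Let $L(\theta)\ge0$, $\theta\in V$, be a jointly measurable random function, and let $0<s<1$ and $\delta>0$. Suppose that for every $y\in V$ there is a random variable $U_y$ such that*
$$\text{a.s., }\ L(\theta)\le U_y\ \text{ for all }\theta\in B(y,\delta),\qquad\text{and}\qquad\mathbb E\,U_y^s\le\alpha .$$
*Then*
$$\mathbb E\Big(\int L\,d\Pi\Big)^s\le\alpha\,e^{\varphi(s\delta/2)} .$$

*Proof.* Fix a dense sequence in $V$, and let $[y]$ be its first member within $\delta/2$ of $y$. Fix $c\in V$ and put
$$B=B(c,s\delta/2),\qquad T(y)=\frac{y-(1-s)c}{s},\qquad W(y)=U_{[T(y)]}^s .$$
Only countably many variables $U_y$ occur. Hence $W$ is jointly measurable, and all the envelope inequalities used hold outside one null set.

For $\theta\in V$ and $\theta'\in B$, the point
$$T(s\theta+(1-s)\theta')=\theta+\frac{1-s}{s}(\theta'-c)$$
is within $\delta/2$ of $\theta$. Therefore $W(s\theta+(1-s)\theta')\ge L(\theta)^s$. Proposition 3.1 with $F=L$ and $G=1_B$ gives
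$$\Pi(B)\Big(\int L\,d\Pi\Big)^s\le\int W\,d\Pi .$$
The right side has expectation at most $\alpha$. Optimize over $c$. $\square$

The second inequality concerns the prior alone. For $0<t<1$ let
$$\Phi_t(\epsilon)=(1-t)\sum_{k\ge0}t^k\,\varphi\big(t\,4^{-k-1}\epsilon\big),$$
a weighted average of the small-ball exponent over radii below $\epsilon$.

**Theorem 3.3.** *For every $\epsilon>0$ and $0<t<1$,*
$$\int\Pi(B(\theta,\epsilon))^{-(1-t)}\,\Pi(d\theta)\le e^{\Phi_t(\epsilon)} . \tag{3}$$

*Proof.* Write $m_r(\theta)=\Pi(B(\theta,r))$. This function is upper semicontinuous and positive $\Pi$-a.e. We first prove
$$\int\frac{m_r(\theta)^t}{m_{4r}(\theta)}\,\Pi(d\theta)\le e^{\varphi(tr)} . \tag{4}$$
Fix $c$, and let $\nu$ be the image of $\Pi$ under $y\mapsto(y-(1-t)c)/t$. This map sends $tB(\theta,r)+(1-t)B(c,tr)$ into $B(\theta,2r)$. By log-concavity,
$$\nu(B(\theta,2r))\ge m_r(\theta)^t\,m_{tr}(c).$$
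On the other hand, $\theta\in B(y,2r)$ implies $B(y,2r)\subset B(\theta,4r)$. By Fubini's theorem,
$$\int\frac{\nu(B(\theta,2r))}{m_{4r}(\theta)}\,\Pi(d\theta)=\int\nu(dy)\int_{B(y,2r)}\frac{\Pi(d\theta)}{m_{4r}(\theta)}\le1 .$$
The last two displays give (4) after optimizing over $c$.

Put $v_k=-\log m_{4^{-k}\epsilon}$. Then (4) reads
$$\int e^{v_k-tv_{k+1}}d\Pi\le\exp\varphi(t4^{-k-1}\epsilon).$$
Apply Hölder's inequality with the weights $(1-t)t^k$, $0\le k<N$, whose sum is less than one. The exponents telescope, and
$$\int\exp\big[(1-t)(v_0-t^Nv_N)\big]\,d\Pi\le e^{\Phi_t(\epsilon)} . \tag{5}$$

Suppose first that $V$ has finite dimension $p$. A bounded Borel set $Q$ can be partitioned into $O(r^{-p})$ cells of diameter at most $r$, and each cell contributes at most one to $\int_Q m_r^{-1}d\Pi$. By Markov's inequality and the Borel–Cantelli lemma, $v_N=O(N)$ $\Pi$-a.e. Thus $t^Nv_N\to0$ a.e., and Fatou's lemma turns (5) into (3).

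In general, choose linear functionals $\xi_i$ of norm at most one with $\|\theta\|=\sup_i|\xi_i(\theta)|$. The image of $\Pi$ under $(\xi_1,\dots,\xi_p)$ is log-concave, and its small-ball exponent for the maximum norm is at most $\varphi$. So (3) holds with $B(\theta,\epsilon)$ replaced by $\{\theta':\max_{i\le p}|\xi_i(\theta'-\theta)|\le\epsilon\}$. These sets decrease to $B(\theta,\epsilon)$, and monotone convergence completes the proof. $\square$

For Gaussian measures, randomly centered balls and their connection with random codebooks were studied by Dereich and Lifshits (2005). A random codebook also gives part (ii) below.

**Corollary 3.4.** *Let $\Phi=\Phi_t(\epsilon)<\infty$.*

(i) *For every $q>0$ there is a closed set $S$, covered by at most $e^q$ balls of radius $2\epsilon$, with $\Pi(S^c)\le e^{\Phi-(1-t)q}$.*

(ii) *If $t\le1/4$, there are disjoint Borel sets $A_j\subset\Theta$ of diameter at most $2\epsilon$ and total mass one, such that*
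$$\Big(\sum_j\Pi(A_j)^{2/3}\Big)^{3/2}\le e^{\Phi+1}.$$

*Proof.* (i) Take $S=\{m_\epsilon\ge e^{-q}\}$. Points of $S$ at mutual distances greater than $2\epsilon$ are centers of disjoint balls of mass at least $e^{-q}$. There are at most $e^q$ such points, and a maximal family gives the cover. The bound on $\Pi(S^c)$ follows from (3) by Markov's inequality.

(ii) Draw $Y_1,Y_2,\dots$ independently from $\Pi$, and let $J(\theta)$ be the first $j$ with $\|\theta-Y_j\|\le\epsilon$. It is geometric with mean $1/m_\epsilon(\theta)$. By Jensen's inequality and (3), some realization satisfies $\int J^{1-t}d\Pi\le e^\Phi$. With $A_j=\Theta\cap\{J=j\}$, Hölder's inequality gives
$$\sum_j\Pi(A_j)^{2/3}\le\Big(\sum_jj^{1-t}\Pi(A_j)\Big)^{2/3}\Big(\sum_jj^{-3/2}\Big)^{1/3}\le e^{2\Phi/3}\,3^{1/3}.\qquad\square$$

**Remark** - If $\varphi(\delta)=O(\delta^{-a})$ as $\delta\to0$, for some $a>0$, the choice $t=4^{-a-1}$ gives
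$$\Phi_t(\epsilon)=O(\epsilon^{-a}). \tag{6}$$
This applies as soon as $\Pi$ gives positive mass to one compact set of metric entropy $O(\delta^{-a})$, for example a Hölder ball, because some ball of a minimal cover carries at least the average mass. If $\epsilon_n\to0$ and $\epsilon_n^{-a}\le n\epsilon_n^2$, part (i) then supplies, for any given $C$, a sieve with complement of mass at most $e^{-Cn\epsilon_n^2}$ and with entropy $O(n\epsilon_n^2)$ at radius $2\epsilon_n$. These are the sieve conditions used by Ghosal *et al.* (2000) and, for non-i.i.d. data, by Ghosal and van der Vaart (2007).

## 4. POSTERIOR CONSISTENCY WITHOUT COMPACTNESS

We use the following uniform version of upper semicontinuity and local dominance.

(U) *For every $\gamma>0$ there is $\delta>0$ such that each $y\in V$ admits a measurable $F_y\ge0$ with $\int F_y\,d\lambda\le1+\gamma$ and $f(\cdot,\theta)\le F_y$ for all $\theta\in\Theta\cap B(y,\delta)$.*

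Envelopes of this kind go back to Wald (1949), where compactness selects finitely many of them. Condition (U) places no bound on their number.

**Theorem 4.1.** *If $\Pi$ is log-concave and (A) and (U) hold, the posterior is consistent at $\theta_0$. More precisely, for every $\epsilon>0$,*
$$\limsup_n\frac1n\log\Pi_n\{d(\theta,\theta_0)>\epsilon\}\le-\frac{\epsilon^2}2\quad\text{a.s.}$$

*Proof.* Let $A=\{\theta\in\Theta:d(\theta,\theta_0)>\epsilon\}$, and take $\delta$ from (U) with $\sqrt\gamma=\epsilon^2/4$. If $B(y,\delta)$ contains a point $\theta\in A$, then
$$\int\sqrt{F_yf_0}\,d\lambda\le\int\sqrt{f(\cdot,\theta)f_0}\,d\lambda+\int\sqrt{(F_y-f(\cdot,\theta))f_0}\,d\lambda\le1-\frac{\epsilon^2}2+\sqrt\gamma\le e^{-\epsilon^2/4}.$$
For such $y$ put $U_y=\prod_{i\le n}F_y(X_i)/f_0(X_i)$, and otherwise put $U_y=0$. Theorem 3.2, applied to $L_n1_A$ with $s=1/2$, gives
$$\mathbb E\Big(\int_AL_n\,d\Pi\Big)^{1/2}\le e^{\varphi(\delta/4)}e^{-n\epsilon^2/4}.$$
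Markov's inequality, the Borel–Cantelli lemma and (2) give the result. $\square$

The same argument works for criteria other than a correctly specified likelihood. In the next theorem the observations are i.i.d. with an arbitrary law $P$, the function $h:E\times\Theta\to\mathbb R$ is jointly measurable, and
$$H_n(\theta)=\frac1n\sum_{i=1}^nh(X_i,\theta),\qquad H_0(\theta)=\int h(x,\theta)\,P(dx).$$

**Theorem 4.2.** *Let $\Pi$ be log-concave. Suppose that $|h(x,\theta)-h(x,\theta')|\le M(x)\|\theta-\theta'\|$ for a measurable $M\ge0$, and that for some $a>0$*
$$\int e^{aM}dP<\infty,\qquad\sup_{\theta}\int e^{a|h(\cdot,\theta)|}dP<\infty .$$
*Then for every Borel set $A\subset\Theta$ with $\Pi(A)>0$,*
$$\frac1n\log\int_Ae^{nH_n}d\Pi\ \longrightarrow\ \Pi\text{-}\operatorname*{ess\,sup}_{A}H_0\quad\text{a.s.} \tag{7}$$

*Proof.* Call the essential supremum $c$. The lower bound follows from (1), with $\sigma=\Pi(\cdot\mid A\cap\{H_0>c-\gamma\})$, and the strong law.

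For the upper bound, remove a null set so that $H_0\le c$ on $A$. Let $\delta\le1/2$. If $B(y,\delta)$ contains some $\theta_y\in A$, then $u_y=h(\cdot,\theta_y)+2\delta M$ dominates $h(\cdot,\theta)$ on $A\cap B(y,\delta)$. By the Cauchy–Schwarz inequality, $\int e^{a|u_y|/2}dP$ is bounded uniformly in $y$ and $\delta$. A second order expansion gives a constant $C$ such that, for all small $s$,
$$\int e^{su_y}dP\le\exp\Big[s\Big(c+2\delta\int M\,dP+Cs\Big)\Big].$$
Apply Theorem 3.2 to $e^{nH_n}1_A$, with $U_y=\exp\sum_iu_y(X_i)$ for balls meeting $A$ and $U_y=0$ otherwise. By the Borel–Cantelli lemma the upper limit in (7) is a.s. at most $c+2\delta\int M\,dP+Cs$. Let $s$ and $\delta$ tend to zero along a sequence. $\square$

**Remark** - Relation (7) is the convergence of suprema on noncompact sets that Salinetti's argument requires, with an integral in place of the supremum. It shows that the measures proportional to $e^{nH_n}\Pi$ concentrate exponentially fast where $H_0$ is near its essential supremum. For a misspecified likelihood this is a theorem of the type of Berk (1966), without compactness.

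For rates we replace envelopes by Hellinger continuity. Let
$$\omega(\delta)=\sup\{d(\theta,\theta'):\theta,\theta'\in\Theta,\ \|\theta-\theta'\|\le\delta\}.$$

**Theorem 4.3.** *Let $\Pi$ be log-concave and $R_n<\infty$. For all $\epsilon>0$ and $0<t\le1/4$,*
$$\mathbb E\int d^2(\theta,\theta_0)\,\Pi_n(d\theta)\le2\,\omega(2\epsilon)^2+\frac4n\big(R_n+\Phi_t(\epsilon)+1\big).$$

*Proof.* We may assume $\Phi=\Phi_t(\epsilon)<\infty$. Given the sets $A_j$ of Corollary 3.4, the argument is that of Walker (2004) and Zhang (2006). Discard the sets of mass zero. Let $d_j$ be the Hellinger distance from $f_0$ to the set of mixtures of densities in $A_j$, and put $Z_{j,n}=\int_{A_j}L_n\,d\Pi$.

When $Z_{j,k}>0$, we have $Z_{j,k+1}/Z_{j,k}=g(X_{k+1})/f_0(X_{k+1})$, where $g$ is such a mixture, determined by $X_1,\dots,X_k$. By Hölder's inequality,
$$\int g^{2/3}f_0^{1/3}d\lambda\le\Big(\int\sqrt{gf_0}\,d\lambda\Big)^{2/3}\le e^{-d_j^2/3}.$$
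Hence $\mathbb E Z_{j,n}^{2/3}\le\Pi(A_j)^{2/3}e^{-nd_j^2/3}$. Jensen's inequality and subadditivity of $z\mapsto z^{2/3}$ give
$$\mathbb E\log\sum_jZ_{j,n}e^{nd_j^2/2}\le\frac32\log\sum_j\Pi(A_j)^{2/3}\le\Phi+1 .$$
Subtract $\mathbb E\log Z_n$, use (2), and apply Jensen's inequality to the posterior:
$$\frac n2\,\mathbb E\sum_jd_j^2\,\Pi_n(A_j)\le R_n+\Phi+1 .$$
By convexity of $d^2$, every mixture over $A_j$ is within $\omega(2\epsilon)$ of every $\theta\in A_j$. Thus $d^2(\theta,\theta_0)\le2d_j^2+2\omega(2\epsilon)^2$ on $A_j$, and the result follows. $\square$

**Corollary 4.4.** *Let $\Pi$ be log-concave, let $\omega(\delta)=O(\delta)$, and let $a>0$.*

(i) *If $\varphi(\delta)=O(\delta^{-a})$, the posterior risk in Theorem 4.3 is $O(R_n/n+n^{-2/(2+a)})$.*

(ii) *If $K(\theta)\le C\|\theta-\theta_0\|^2$ for $\theta\in\Theta$ near $\theta_0$, and $-\log\Pi(B(\theta_0,\epsilon))=O(\epsilon^{-a})$, the posterior risk is $O(n^{-2/(2+a)})$.*

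*Proof.* Take $\epsilon=n^{-1/(2+a)}$ and use (6). In (ii), $\varphi(\delta)\le-\log\Pi(B(\theta_0,\delta))$ and $R_n\le Cn\epsilon^2-\log\Pi(B(\theta_0,\epsilon))$. $\square$

**Example 1.** [*Densities through a link function*] Let $\Theta=V=C[0,1]$ and
$$f(x,\theta)=\frac{\Psi(\theta(x))}{\int_0^1\Psi(\theta(u))\,du},$$
where $\Psi>0$ is strictly increasing and $\log\Psi$ is Lipschitz. The logistic distribution function is one such link. The log-likelihood need not be concave.

Here $\|\log f(\cdot,\theta)-\log f(\cdot,\theta')\|_\infty\le C\|\theta-\theta'\|$. This gives (U), the bound $\omega(\delta)=O(\delta)$, and the local quadratic bound on $K$. Hence *every log-concave prior on $C[0,1]$ is consistent at every point of its support*. If $-\log\Pi(B(\theta_0,\epsilon))=O(\epsilon^{-a})$, the posterior contracts at the rate $n^{-1/(2+a)}$.

No argument based on the global supremum of the likelihood can give this. Take $\theta_0=0$ and $\theta_k(x)=\sin2\pi kx$. The densities $f(\cdot,\theta_k)$ are bounded and at a fixed Hellinger distance from $f_0$, and their $n$-fold product laws converge setwise to $P_0^n$ for each $n$. So no uniformly consistent test separates $\theta_0$ from the complement $U^c$ of a small Hellinger ball. By the argument of Ghosal and van der Vaart in their discussion, the condition $\limsup_n\sup_{U^c}n^{-1}\log L_n<0$ fails.

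## 5. POSTERIOR CONSISTENCY AND CONCAVE LOG-LIKELIHOODS

We now assume:

(C) *$\Theta$ is convex, and $\theta\mapsto\log f(x,\theta)\in[-\infty,\infty)$ is concave for every $x$.*

In finite dimension concavity is a standard substitute for tail conditions; see Brunel (2026) for a recent Bernstein–von Mises theorem of this kind. In infinite dimension it allows us to dispense with all assumptions involving the norm. For $\kappa>1$ put
$$\theta^\kappa=\theta_0+\kappa(\theta-\theta_0),\qquad R_{n,\kappa}=-\log\int e^{-nK(\theta^\kappa)}\,\Pi(d\theta),$$
and consider the condition
$$(\mathrm A_\kappa)\qquad\Pi\{\theta:K(\theta^\kappa)<\gamma\}>0\quad\text{for every }\gamma>0 .$$
It asks that the Kullback–Leibler neighborhoods keep positive mass after contraction towards $\theta_0$ by the factor $1/\kappa$. It holds for every $\kappa$ if $\Theta=V$, $K$ is continuous at $\theta_0$, and $\theta_0$ is in the support of $\Pi$. The loss will be the Rényi divergence
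$$D(\theta)=-2\log\int\sqrt{f(\cdot,\theta)f_0}\,d\lambda\ \ge\ d^2(\theta,\theta_0).$$

**Theorem 5.1.** *Let $\Pi$ be log-concave, let (C) hold and let $\kappa>1$. If $R_{n,\kappa}<\infty$, then*
$$\mathbb E\int D\,d\Pi_n\le\frac{3\sqrt\kappa-1}{\sqrt\kappa-1}\cdot\frac{R_{n,\kappa}}n . \tag{8}$$
*If $(\mathrm A_\kappa)$ holds, the posterior is consistent at $\theta_0$.*

Since $E$ is arbitrary, the case $n=1$ of (8) covers any dominated experiment with a concave log-likelihood, whatever the dependence within the data.

*Proof.* Put $\eta=\sqrt\kappa$ and $s=1/(1+\eta)$, so that $\eta s=1-s$. Direct computation gives
$$\big(s\theta+(1-s)\theta'\big)^\eta=(1-s)\,\theta+s\,(\theta')^\kappa ,$$
where superscripts on parameters denote dilations about $\theta_0$. By (C),
$$L_n\big((s\theta+(1-s)\theta')^\eta\big)\ge\big[L_n(\theta)^\eta\big]^s\,\big[L_n((\theta')^\kappa)^{1/\eta}\big]^{1-s}.$$
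Define
$$T_n=\int L_n(\theta^\eta)\,\Pi(d\theta),\qquad Y_n=\int L_n(\theta^\kappa)^{1/\eta}\,\Pi(d\theta).$$
Proposition 3.1 gives
$$\int L_n(\theta)^\eta\,\Pi(d\theta)\le T_n^{1+\eta}\,Y_n^{-\eta}. \tag{9}$$

The set $\{D=\infty\}$ has posterior mass zero a.s., and we omit it from the following integrals. Put $S_n=\int L_n^{1/2}e^{nD/2}d\Pi$, $a=1/(2\eta-1)$ and $\beta=(1-a)/2$. Since $a\eta+(1-a)/2=1$, Hölder's inequality and (9) yield
$$\int e^{\beta nD}\,d\Pi_n\le Z_n^{-1}\,\big(T_n^{1+\eta}Y_n^{-\eta}\big)^a\,S_n^{1-a}. \tag{10}$$

Both $T_n$ and $S_n$ have mean at most one. Convexity of $K$ gives $K(\theta)\le K(\theta^\kappa)$, so $\mathbb E\log Z_n\ge-R_{n,\kappa}$ by (2). Inequality (1), with $\sigma\propto e^{-nK(\theta^\kappa)}\Pi$, gives $\mathbb E\log Y_n\ge-R_{n,\kappa}$. Take logarithms and expectations in (10) and apply Jensen's inequality:
$$\beta n\,\mathbb E\int D\,d\Pi_n\le(1+a\eta)R_{n,\kappa}.$$
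Since $(1+a\eta)/\beta=(3\eta-1)/(\eta-1)$, this is (8).

Under $(\mathrm A_\kappa)$, the argument for (2) shows that $n^{-1}\log Z_n$ and $n^{-1}\log Y_n$ have nonnegative lower limits a.s. By the Borel–Cantelli lemma, $T_n,S_n\le n^2$ eventually. The left side of (10) is therefore at most $e^{o(n)}$, and $\Pi_n\{d(\theta,\theta_0)>\epsilon\}\le e^{-\beta n\epsilon^2+o(n)}$ a.s. $\square$

**Example 2.** [*Recovery of a boundary*] One observes a Poisson process on $[0,1]\times\mathbb R$ with intensity $N\,1\{y\ge\theta(x)\}$, where $\theta\in C[0,1]$. The likelihood is proportional to $\exp(N\int\theta)$ if no point lies below the graph of $\theta$, and vanishes otherwise. It is discontinuous, but (C) holds.

In this model $D(\theta)=N\|\theta-\theta_0\|_1$. Also $K(\theta)=N\|\theta-\theta_0\|_1$ if $\theta\le\theta_0$, and $K(\theta)=\infty$ otherwise. With $n=1$ and $\kappa=4$, every log-concave prior satisfies
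$$\mathbb E\int\|\theta-\theta_0\|_1\,\Pi_1(d\theta)\le20\epsilon-\frac5N\log\Pi\{\theta\le\theta_0,\ \|\theta-\theta_0\|_1\le\epsilon\}$$
whenever the last probability is positive. The general theorem of Reiß and Schmidt-Hieber (2020) for this model combines this one-sided probability with an entropy condition. For log-concave priors the entropy condition is not needed.

The constant in (8) diverges as $\kappa\downarrow1$. The next result shows that at $\kappa=1$ even consistency fails. As in Barron *et al.* (1999), many rough densities together imitate the true one. The difficulty is to arrange this with a convex parameter set, a concave log-likelihood and a log-concave prior.

**Theorem 5.2.** *There are a dominated i.i.d. model satisfying (C), a log-concave prior on $\ell^2$ and a parameter $\theta_0$ satisfying (A), such that*
$$\limsup_n\Pi_n\{d(\theta,\theta_0)\ge1\}=1\quad\text{a.s.}$$

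*Proof.* The model is built from independent blocks $m=1,2,\dots$. Steps 1 to 3 construct block $m$, and the index is suppressed there.

*Step 1: the likelihood.* Put
$$k=2^{m+4},\qquad\gamma=4/k,\qquad b=6e^k,\qquad v_0=\gamma/(b+8\gamma).$$
The integer $N$ will be chosen last. Under the true law $P$, an observation is a pair $(j,w)$ of independent variables, with $j$ uniform on $\{1,\dots,N\}$ and $w$ of density $1/(kw)$ on $[6,b]$. Define the compact convex sets
$$Q=\Big\{u\in[0,\infty)^N:\ \frac1N\sum_j(u_j-a)_+\le\Big(1+\frac1k\Big)e^{-a}\ \text{ for }0\le a\le b\Big\},$$
$$C=\{(z,v,u):\ 0\le z\le1,\ \ -v_0z\le v\le z,\ \ u\in zQ\}.$$
The sets $zQ$ increase with $z$. For $(z,v,u)\in C$ let
$$g_{v,u}(j,w)=e^{vw}\,1\{u_j\ge vw\},\qquad r=e^{8\gamma v-9\gamma z}\,g_{v,u}.$$
As a function of the parameter, $r$ is log-concave and upper semicontinuous. It is bounded, and equals one at the origin. We claim that
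$$\int r\,dP\le e^{8\gamma(v-z)}\le1 . \tag{11}$$

We must show $\int g_{v,u}\,dP\le e^{\gamma z}$. For $z>0$ we have $g_{v,u}=(g_{v/z,u/z})^z$, so by Jensen's inequality it suffices to treat $z=1$. The case $v\le0$ is trivial. For $v>0$, with $I=[6v,bv]$,
$$\int g_{v,u}\,dP=\frac1N\sum_j\int_I1\{a\le u_j\}\,\frac{e^a}{ka}\,da .$$
The range $a\le1$ contributes at most $P(vw\le1)+2/k$, since $e^a-1\le2a$ there.

If $bv>1$, define $q(a)=e^a/(ka)$ on $I\cap[1,\infty)$. Extend $q$ by zero to the left and by its last value to the right. Then $q$ is nondecreasing and constant beyond $b$, so $\int_0^xq(a)\,da=\int_{[0,b]}(x-a)_+\,dq(a)$. Since $u\in Q$, the range $a>1$ contributes at most
$$\Big(1+\frac1k\Big)\int e^{-a}\,dq(a)=\Big(1+\frac1k\Big)\int_0^\infty q(a)e^{-a}\,da\le\Big(1+\frac1k\Big)\Big(P(vw>1)+\frac1k\Big).$$
The total is at most $(1+1/k)(1+3/k)\le e^\gamma$, which proves (11).

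Two further properties follow from the definitions:
$$e^{-10\gamma z}\le r\le1\quad\text{if }v\le0, \tag{12}$$
$$P(r>0)\le\frac1N\#\{j:u_j\ge3\}\le\frac1N\sum_j(u_j-2)_+<\frac14\quad\text{if }v\ge\tfrac12 . \tag{13}$$

*Step 2: the prior.* Let $\xi$ be a vector of $N$ independent standard exponential variables. Choose $z_0\in(15/16,1)$ such that
$$\mathbb E(\xi_1/z_0-a)_+=z_0^{-1}e^{-az_0}<(1+1/k)e^{-a}\quad\text{for }0\le a\le b .$$
The law of large numbers holds uniformly in $a\in[0,b]$, since the functions involved are 1-Lipschitz in $a$. Hence, for each fixed $n$ and all large $N$,
$$\Pr(\xi+y\in z_0Q)\ge\tfrac12\quad\text{for all }y\in[0,b]^N\text{ with at most }n\text{ nonzero coordinates.} \tag{14}$$
Indeed, such a shift changes the relevant averages by at most $nb/(z_0N)$.

Put $M_0=(1-z_0)v_0z_0/2$ and $\Lambda=2^m/M_0$. Let $\pi$ be the log-concave probability measure with density proportional to $\exp(-\Lambda v-\sum_ju_j)$ on $C$. Its normalizing integral is at most $2e^\Lambda$. By (14) with $y=0$, the region $z\ge z_0$, $-v_0z_0\le v\le0$ shows that it is at least $M_0$. Consequently
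$$\pi(v>0)\le\frac1{\Lambda M_0}=2^{-m},\qquad\pi\big(z<\tfrac78\big)\le\frac{2e^\Lambda}{M_0}\Pr\big(\xi\in\tfrac78Q\big). \tag{15}$$
The last probability tends to zero as $N\to\infty$, because the event forces the average of the $\xi_j$ to be at most $\frac78(1+1/k)<1$.

*Step 3: the posterior of one block.* Suppose that the indices $j_1,\dots,j_n$ of the sample are distinct. For $z\ge z_0$ and $7/8\le v\le15/16$, a translation of $u$ gives
$$\int_{zQ}\prod_{i=1}^ng_{v,u}(j_i,w_i)\,e^{-\sum_ju_j}\,du=\Pr(\xi+y\in zQ),$$
where $y_{j_i}=vw_i$ and the other coordinates of $y$ vanish. On this range $8\gamma v-9\gamma z\ge-2\gamma$. So by (14),
$$\int_{v\ge1/2}\prod_ir(j_i,w_i)\,d\pi\ge c\,e^{-2\gamma n},$$
where $c>0$ depends on neither $n$ nor $N$. On the other hand, (11) gives
$$\mathbb E\int_{v<1/2}\prod_ir(j_i,w_i)\,d\pi\le e^{-3\gamma n}+\pi\big(z<\tfrac78\big).$$

Choose $n=n_m\ge m$ with $2e^{-\gamma n}\le4^{-m}c$. Then choose $N$ so large that (14) holds, $\pi(z<7/8)\le e^{-3\gamma n}$ and $n^2/N\le2^{-m}$. By Markov's inequality, with probability at least $1-2^{1-m}$ the posterior odds of $\{v<1/2\}$ after $n_m$ observations are at most $2^{-m}$.

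*Step 4: the product.* Let $P_0=\bigotimes_mP_m$ and $\Pi=\bigotimes_m\pi_m$. After rescaling the blocks, $\prod_mC_m$ is a compact convex subset of $\ell^2$, and $\Pi$ is log-concave. Let $\Theta$ consist of its points with $v_m\le0$ for all but finitely many $m$. It is convex and Borel, and $\Pi(\Theta)=1$ by (15).

By (12), the product $f=\prod_mr_m$ converges on $\Theta$. It is log-concave in the parameter and equals one at $\theta_0=0$. Its integral under $P_0$ is $1-\Delta(\theta)$, where
$$\Delta=1-\prod_m\int r_m\,dP_m .$$
By (11) and Fatou's lemma, $\Delta$ is nonnegative and lower semicontinuous.

We place the missing mass on countably many extra sample points. Take nested finite partitions of $\prod_mC_m$ into convex Borel cells whose diameters tend to zero; half-open boxes in finitely many coordinates will do. Let $\Delta_i(\theta)$ be the infimum of $\Delta$ over the cell of the $i$th partition containing $\theta$, and let $\Delta_0=0$. Then $\Delta_i\uparrow\Delta$. For each cell $G$ of the $i$th partition, add one sample point of probability $(\Delta_i-\Delta_{i-1})(\theta)\,1_G(\theta)$. This is a constant times the indicator of a convex set. The resulting probability model is dominated and satisfies (C), and the extra points have probability zero under $\theta_0$.

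If all $v_m\le0$, then $K(\theta)\le10\sum_m\gamma_mz_m$ by (12). By (15) this event has positive prior probability, and it keeps positive probability when finitely many $z_m$ are required to be arbitrarily small. Since $\sum_m\gamma_m<\infty$, condition (A) holds.

If some $v_m\ge1/2$, then (13) and the Cauchy–Schwarz inequality give $\int\sqrt f\,dP_0\le1/2$, that is, $d(\theta,\theta_0)\ge1$. Prior and likelihood factor over the blocks, so the posterior of block $m$ is the one computed in Step 3. By the Borel–Cantelli lemma, $\Pi_{n_m}\{v_m\ge1/2\}\to1$ a.s. $\square$

## 6. CONCLUSIONS AND OPEN POINTS

For log-concave priors the local, one-sided approach to consistency needs no separate proof of tightness, provided its envelopes are uniform. The parallel with maximum likelihood also becomes precise. The proof of Theorem 4.1, with $s=1/(2\eta)$, applies to the measures proportional to $L_n^\eta\,\Pi$ for every finite $\eta\ge1$. Its cost is $\varphi(\delta/(4\eta))$, which does not depend on $n$ but is in general unbounded as $\eta\to\infty$. Integrals of all finite powers of the likelihood are thus controlled, while Example 1 shows that the supremum need not be.

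Two points are not settled here. First, $\Phi_t(\epsilon)$ involves all radii below $\epsilon$, and it can be infinite when $\varphi$ grows faster than every power. The Gaussian theorem of van der Vaart and van Zanten has no such restriction. We do not know whether the sieve of Corollary 3.4 can be obtained from the small-ball exponent at a single radius for all log-concave priors. Theorems 4.1, 4.2 and 5.1 are not affected by this restriction.

Second, the counterexample of Theorem 5.2 uses unbounded likelihood ratios spread over many scales. It would be useful to characterize the concave models in which $(\mathrm A_\kappa)$ can be replaced by (A).
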